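# The Worst Case of the Robust Gittins Index Policy in Project Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Caro and Das Gupta showed that the robust Gittins index policy is not optimal when an adversary chooses the transition probabilities of a multi-armed bandit. They nevertheless found it within 1% of the optimum on random instances of a sequential project selection problem. We ask how much it can lose in that problem. Suppose that rewards are nonnegative and that each project's probabilities of delay are known before its stage of lowest index. We show that the worst-case loss is exactly $e^{-\gamma}/2\approx 28.07\%$, where $\gamma$ is Euler's constant. This loss is approached by five-state projects with relative entropy ambiguity of any positive radius. The proof rests on a sharp inequality for renting or buying with independent rents, whose extremal law is the Dickman distribution. For arbitrary arms with nonnegative rewards, we show that the policy earns at least $(3-\sqrt5)/2$ of the optimum. The Lagrangian index policy, in contrast, has no positive guarantee.

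**Keywords:** multi-armed bandit; robust Gittins index; performance guarantee; project selection; prophet inequality; Dickman distribution.

## 1. Introduction

In the classical multi-armed bandit problem it is optimal to pull an arm with the highest Gittins index. Caro and Das Gupta [3] study a robust version (RMAB) in which an adversary, called *nature*, observes all the arms and picks each transition distribution from an ambiguity set. They define a robust index (RI) policy and show that it can be suboptimal. They also propose a Lagrangian index (LI) policy, which they recommend as the cheaper of the two. They test both on the sequential project selection (SPS) problem, where working on a project makes it stay in its stage, advance, or quit. Both policies are always within 1% of the optimum in those tests. This raises the question of whether the simple structure of SPS forces the loss to be small, and if not, how large the loss can be.

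Throughout the paper rewards are nonnegative and
$$\rho=1-\tfrac12e^{-\gamma}=0.7192\ldots$$
Our contributions are: 1) we show that the RI policy earns at least a fraction $\rho$ of the optimum in the SPS problem, provided that delays are unambiguous before each project's stage of lowest index; 2) we show that $\rho$ is best possible, even in the relative entropy model of [3] with an arbitrarily small radius; 3) we prove a guarantee of $(3-\sqrt5)/2=0.3819\ldots$ for every RMAB problem; 4) we show that the LI policy can earn an arbitrarily small fraction of the optimum on the same class of SPS instances; and 5) we obtain a sharp prophet inequality, with constant $1/\rho=1.3903\ldots$, for renting or buying with independent rents. Without the proviso in 1), we only locate the worst-case ratio between $(3-\sqrt5)/2$ and $\rho$.

The loss in our extremal instances comes from information. The RI policy screens all the projects before it develops any of them. Nature therefore learns which ones survived before deciding whether to stall the first.

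Several papers study index policies under ambiguity. Kim and Lim [12] penalize nature's deviations and derive instance-dependent performance bounds. Cohen and Treetanthiploet [5] recover an index theorem under a weakened notion of optimality. Moseley et al. [14] modify the Gittins policy to tolerate small distributional errors in scheduling. Constant-factor guarantees relative to a Lagrangian bound are known for bandits without ambiguity (Farias and Madan [7], Guha and Munagala [8]). We have not found such a guarantee in the literature for the model of [3], where nature makes the arms dependent.

Our proofs use Whittle's formula [18] and the fair charges of Weber [17]. Representing a single-arm value function by a random variable follows Brown and Smith [2] and Chawla et al. [4]. Splitting a random variable into Poisson pieces is a known device for prophet inequalities (see Harb [9]). For renting or buying with arbitrary rents, the optimal randomized ratio is $e/(e-1)$ (Karlin et al. [11]). We have not found the sharp ratio for independent rents in the literature.

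## 2. Model Formulation

Arm $n\in\{1,\dots,N\}$ has a finite state space and rewards $R_n(i)\ge0$. Each state $i$ has a nonempty compact set $\mathcal U_n(i)$ of transition distributions. In each period the controller pulls one arm and nature then selects its transition distribution. The other arms do not move. The discount factor is $\delta\in(0,1)$. *We multiply all values by $1-\delta$*, so a perpetual reward $m$ is worth $m$.

The optimal worst-case value solves
$$V(s)=\max_n\Big\{(1-\delta)R_n(s_n)+\delta\min_{p\in\mathcal U_n(s_n)}\sum_jp(j)V(s_{-n},j)\Big\},\tag{1}$$
where $(s_{-n},j)$ is the state $s$ with arm $n$ moved to $j$. The worst-case value $V^\pi$ of a stationary policy solves the same equation with $n=\pi(s)$. In both cases nature may use the whole history (Iyengar [10], Nilim and El Ghaoui [15]).

The surplus of arm $n$ over a standard arm with reward $m$ is $W_n(i,m)=\max\{0,\Delta_n(i,m)\}$, where
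$$\Delta_n(i,m)=(1-\delta)(R_n(i)-m)+\delta\min_{p\in\mathcal U_n(i)}\sum_jp(j)W_n(j,m).\tag{2}$$
Value iteration shows that $W_n$ is nonincreasing and 1-Lipschitz in $m$. Hence $\Delta_n(i,\cdot)$ is continuous and strictly decreasing. Its root $\lambda_n(i)\ge R_n(i)$ is the robust Gittins index. We have $W_n(i,m)>0$ exactly when $m<\lambda_n(i)$, and $W_n(i,m)\le(\lambda_n(i)-m)^+$.

The Lagrangian bound of [3] is
$$V(s)\le L(s):=\min_{m\ge0}\Big\{m+\sum_nW_n(s_n,m)\Big\}\le\max_n\lambda_n(s_n).\tag{3}$$
The first inequality holds because, for each $m$, the expression in braces is a supersolution of (1). The second follows by taking $m$ equal to the highest index.

The RI policy pulls an arm with the highest index, with ties going to the lowest-numbered arm. A *run* of arm $n$ from state $i$ consists of pulling it until the first time $\tau\le\infty$ at which its index is strictly below $\lambda_n(i)$. Once the RI policy selects an arm, it performs a whole run. Given a strategy of nature, let $i_t$ be the state of the arm after $t$ pulls and define
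$$r=\mathbb E\sum_{t<\tau}(1-\delta)\delta^tR_n(i_t),\qquad h(j)=\mathbb E\big[\delta^\tau\mathbf 1\{\tau<\infty,\ i_\tau=j\}\big],\qquad h=\sum_jh(j)\le\delta .$$

**Proposition 1.** *For a run from $i$ and any $m\le\lambda_n(i)$,*
$$W_n(i,m)=\min\Big\{r-m(1-h)+\sum_jh(j)W_n(j,m)\Big\}.\tag{4}$$
*In particular,*
$$\min\{r-\lambda_n(i)(1-h)\}=0.\tag{5}$$
*If the RI policy selects arm $n$ in a state $s$ with $s_n=i$, then*
$$V^{RI}(s)=\min\Big\{r+\sum_jh(j)V^{RI}(s_{-n},j)\Big\}.\tag{6}$$
*The minima are over nature's strategies and are attained by stationary ones. Equation (4) remains valid, with the same $\tau$, if the ambiguity sets are made smaller and $W_n$ is recomputed.*

*Proof.* In every state visited before $\tau$ we have $\Delta_n\ge0$, so $W_n=\Delta_n$. This is the Bellman equation of nature's discounted problem stopped at $\tau$, which gives (4). Smaller ambiguity sets can only increase $\Delta_n$, so the same argument applies to them. Setting $m=\lambda_n(i)$ gives (5). Equation (6) follows in the same way from the equation for $V^{RI}$. ∎

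In the SPS problem each arm is a project with stages $0,1,\dots,K$, from START to END, and an absorbing state QUIT with reward zero. From stage $k$ a project stays at $k$, advances to $k+1$, or quits. Stage $K+1$ is identified with QUIT, and all projects begin at stage 0. We call the first stage with the lowest robust index the *bottleneck* of the project. Our sharp result uses the following condition.

**Condition (K).** *At each stage before a project's bottleneck, all distributions in the ambiguity set give the same probability to staying.*

The chance of passing any stage may be ambiguous, and nothing is required from the bottleneck on. For example, (K) holds if a project consists of one-period go/no-go stages with any nonnegative rewards, followed by arbitrary stages with nondecreasing rewards. Indeed, if $R(k)\le R(k+1)$, then (2) gives $W(k,m)=0$ at $m=\lambda(k+1)$, so $\lambda(k)\le\lambda(k+1)$.

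## 3. Robust Index Policy

We begin with arbitrary arms. Although nature makes the arms dependent, only one arm moves at a time. A potential that is convex in the surplus of each arm separately can therefore be followed run by run.

**Proposition 2.** *In every RMAB problem with nonnegative rewards,*
$$V^{RI}(s)\ge\frac{3-\sqrt5}{2}\,L(s)\ge\frac{3-\sqrt5}{2}\,V(s).$$

*Proof.* Fix $m>0$ and define
$$P(z)=\sum_nz_n-\frac1{2m}\sum_{k<n}z_kz_n,\qquad \Psi(s)=\max\{P(z):0\le z_n\le W_n(s_n,m)\ \ \forall n\}.$$
We first show that $V^{RI}\ge\Psi$. Suppose that $d=\max_s\{\Psi(s)-V^{RI}(s)\}$ is positive and is attained at $s$. Then $\Psi(s)>0$. Hence the arm $n$ selected in $s$ has index $\lambda>m$ and surplus $w=W_n(s_n,m)>0$.

Let $z$ attain $\Psi(s)$ and let $t=\sum_{k\ne n}z_k$. Let $\alpha$ be the value of $P$ when $z_n$ is replaced by zero, and let $\theta=(z_n/w)(1-t/(2m))$. Then $\Psi(s)=\alpha+\theta w\ge\alpha$, so $0\le\theta\le1$. Replacing $z_n$ by $z_nW_n(j,m)/w$ gives
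$$\Psi(s_{-n},j)\ge\alpha+\theta W_n(j,m)\qquad\forall j.\tag{7}$$

Let $y=\max_{k\ne n}z_k$, with $y=0$ if $N=1$. Then $y\le\lambda-m$ and $\alpha\le t-t(t-y)/(4m)$. If $t\le2m$, then $1-\theta\ge t/(2m)$ and
$$\alpha\le m+\frac{ty}{4m}\le m+(1-\theta)y.$$
If $t>2m$, then $\theta=0$ and
$$\alpha\le y+(t-y)-\frac{(t-y)^2}{4m}\le y+m.$$
In both cases $\alpha\le\theta m+(1-\theta)\lambda$.

Take a strategy of nature that attains the minimum in (6). Using (7), (4) and (5) in turn,
$$\begin{aligned}
V^{RI}(s)+\delta d&\ge r+\alpha h+\theta\sum_jh(j)W_n(j,m)\\
&\ge r+\alpha h+\theta\big(w-r+m(1-h)\big)\\
&\ge\Psi(s)+(1-h)\big((1-\theta)\lambda+\theta m-\alpha\big)\ \ge\ \Psi(s).
\end{aligned}$$
Thus $d\le\delta d$, a contradiction.

Now consider any $s$ with $L=L(s)>0$ and take $m=L/\sqrt5$. By (3) the surpluses add up to at least $L-m$, so some feasible $z$ has sum exactly $L-m$. Therefore
$$V^{RI}(s)\ge L-m-\frac{(L-m)^2}{4m}=\frac{3-\sqrt5}{2}L.\qquad∎$$

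## 4. A Rent-or-Buy Inequality

Consider finitely many *requests*. Request $i$ has a level $\ell_i\ge0$ and a random rent $Y_i\in[0,\ell_i]$, and the rents are independent. Buying capacity $a$ costs $a$ and cancels the rent of every request whose level is at most $a$. With $H=\max_i\ell_i$, the expected cost in hindsight is
$$A=\mathbb E\min_{0\le a\le H}\Big\{a+\sum_{i:\ell_i>a}Y_i\Big\}.$$

We compare $A$ with plans in which each request sees only its own rent. Let $y_i$ be the quantile function of $Y_i$ and let $C_i(g_i)=\int_0^{g_i}y_i(q)\,dq$. Then
$$\mathbb E\min\{u,Y_i\}=\min_{0\le g_i\le1}\{C_i(g_i)+(1-g_i)u\},\qquad u\ge0.\tag{8}$$
Under the plan $g=(g_i)$, request $i$ pays its rent on the cheapest fraction $g_i$ of outcomes and otherwise demands capacity $\ell_i$. The largest demand is bought. Write
$$C(g)=\sum_iC_i(g_i),\qquad G_g(x)=\prod_{i:\ell_i>x}g_i.$$
The best plan costs
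$$D=\min_g\Big\{C(g)+\int_0^H(1-G_g(x))\,dx\Big\}.$$

Consider a Poisson process on $(0,1)$ with intensity $dc/c$, and let $Z_t$ be the sum of its points above $t$. The variable $Z_0$ has the Dickman distribution. Its Laplace transform is $\exp\{-\int_0^1(1-e^{-uc})\,dc/c\}$ and its density on $[0,1]$ is the constant $e^{-\gamma}$ (Arratia et al. [1], Chapter 4). Hence
$$\mathbb E\min\{1,Z_0\}=\rho.\tag{9}$$

**Proposition 3.** $A\ge\rho D$.

*Proof.* We spread the cost $D$ over the capacity levels and then compare each level with a truncated Dickman sum.

**Claim 1:** There is a nondecreasing step function $b:[0,H)\to[0,1]$ such that
$$\int_0^H(1-b)=D\qquad\text{and}\qquad C(g)\ge\int_0^H(G_g-b)^+\quad\forall g.\tag{10}$$

The levels cut $[0,H)$ into intervals $I_1,I_2,\dots$ on which every $G_g$ is constant. For a union $E$ of these intervals, let
$$\Gamma(E)=\min_g\Big\{C(g)+\int_E(1-G_g)\Big\}.$$
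This function is nondecreasing in $E$, and taking $g=0$ shows that $0\le\Gamma(E)\le|E|$.

It is also submodular, by the argument of Topkis [16]. Let $g$ and $g'$ be optimal for $E$ and $E'$. Use the coordinatewise maximum $g\vee g'$ for $E\cup E'$ and the minimum $g\wedge g'$ for $E\cap E'$. The total of the $C$ terms is unchanged. Moreover, $G_{g\vee g'}\ge\max\{G_g,G_{g'}\}$ and $G_{g\vee g'}G_{g\wedge g'}=G_gG_{g'}$, which together give $G_{g\vee g'}+G_{g\wedge g'}\ge G_g+G_{g'}$. So the total of the integrals does not increase.

Following the greedy construction of Edmonds [6], let $\mu$ be constant on each interval with
$$\int_{I_k}\mu=\Gamma(I_1\cup\dots\cup I_k)-\Gamma(I_1\cup\dots\cup I_{k-1}).$$
Then $\int_0^H\mu=D$, and submodularity gives $\int_E\mu\le\Gamma(E)$ for all $E$. In particular, $0\le\mu\le1$. Let $1-b$ be the right derivative of the least concave majorant of $x\mapsto\int_0^x\mu$. Then $b$ is nondecreasing with values in $[0,1]$, and $\int_0^H(1-b)=D$.

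Fix $g$ and let $E=\{G_g>b\}$. Let $x_1<x_2$ be consecutive among the interval endpoints at which the majorant touches the function. On $[x_1,x_2)$ the function $b$ is constant and $G_g$ is nondecreasing, so $E$ meets this interval in a set $[x,x_2)$. The majorant is at least the function at $x$ and equals it at $x_2$. Hence $\int_x^{x_2}(1-b)\le\int_x^{x_2}\mu$. Adding these inequalities,
$$\int_E(1-b)\le\Gamma(E)\le C(g)+\int_E(1-G_g),$$
which proves (10).

Next fix $\epsilon\in(0,1)$. Independently for each request, take a Poisson process on $(\epsilon,1)$ with intensity $dq/q$. Let $Y_i'$ be the sum of $q\,y_i(q)$ over its points.

**Claim 2:** Replacing every $Y_i$ by $Y_i'$ does not increase the expected cost in hindsight.

For any $g_i\in[0,1]$, the probability of a point above $g_i$ is at most $1-g_i$. The points below $g_i$ contribute at most $C_i(g_i)$ to the mean of $Y_i'$. Hence $\mathbb E\min\{u,Y_i'\}\le C_i(g_i)+(1-g_i)u$. By (8),
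$$\mathbb E\min\{u,Y_i'\}\le\mathbb E\min\{u,Y_i\}\qquad\forall u\ge0.$$
With the other rents fixed, the cost in hindsight is a constant plus $\min\{u,Y_i\}$ for some $u\ge0$. The claim follows by replacing one rent at a time.

For a finite collection $\eta$ of nonnegative, nonincreasing, right-continuous functions on $[0,H]$ that vanish at $H$, define
$$F(\eta)=\min_{0\le a\le H}\Big\{a+\sum_{\omega\in\eta}\omega(a)\Big\}\in[0,H].$$
Identify a point $q$ of request $i$ with the function $\omega(a)=q\,y_i(q)\mathbf 1\{a<\ell_i\}$. These functions form a Poisson collection $\eta_1$ with a finite intensity $\nu_1$, and Claim 2 says that $A\ge\mathbb EF(\eta_1)$.

Define a second Poisson collection $\eta_0$, with intensity $\nu_0$, by taking points $c\in(\epsilon,1)$ with intensity $dc/c$ and the functions
$$\omega_c(a)=c\int_a^H\mathbf 1\{b(x)<c\}\,dx.$$

**Claim 3:** $\mathbb EF(\eta_1)\ge\mathbb EF(\eta_0)-\epsilon\sum_i\ell_i$.

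Let $\eta_t$ be Poisson with intensity $t\nu_1+(1-t)\nu_0$. The intensities are finite and $F$ is bounded, so differentiating the Poisson series gives the standard perturbation formula (Last and Penrose [13], Chapter 19)
$$\frac d{dt}\mathbb EF(\eta_t)=\mathbb E\int\big[F(\eta_t+\omega)-F(\eta_t)\big]\,(\nu_1-\nu_0)(d\omega).$$
It suffices to show that the integral is at least $-\epsilon\sum_i\ell_i$ for every fixed collection $\eta$. Let
$$f(a)=\min_{a\le a'\le H}\Big\{a'+\sum_{\omega\in\eta}\omega(a')\Big\}-F(\eta).$$
This function is nondecreasing and 1-Lipschitz, with $f(0)=0$. Since $\omega$ is nonincreasing,
$$F(\eta+\omega)-F(\eta)=\min_a\{f(a)+\omega(a)\}.$$

For a point $q$ of request $i$ this increment is $\min\{q\,y_i(q),f(\ell_i)\}$. As $q\,y_i(q)$ is nondecreasing, there is a $g_i\in[\epsilon,1]$ such that the first term attains the minimum on $(\epsilon,g_i)$ and the second on $(g_i,1)$. The integral of the increment against $\nu_1$ is therefore
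$$\sum_i\Big\{\int_\epsilon^{g_i}y_i+f(\ell_i)\log\frac1{g_i}\Big\}\ \ge\ C(g)+\int_0^Hf'\log\frac1{G_g}-\epsilon\sum_i\ell_i.\tag{11}$$

For $\omega_c$, take $a$ to be the length of the initial interval on which $\max\{G_g,b\}<c$. The increment is then at most
$$\int_0^Hf'\,\mathbf 1\{\max\{G_g,b\}<c\}+c\int_0^H\mathbf 1\{b<c\le G_g\}.$$
Integrating with respect to $dc/c$, the integral of the increment against $\nu_0$ is at most
$$\int_0^Hf'\log\frac1{G_g}+\int_0^H(G_g-b)^+.\tag{12}$$
The claim follows from (10), (11) and (12).

**Claim 4:** $\mathbb E\min\{1,Z_t\}\ge\rho(1-t)$ for $0\le t\le1$.

The function $\alpha(t)=\mathbb E\min\{1,Z_t\}$ is continuous on $[0,1]$, with $\alpha(0)=\rho$ and $\alpha(1)=0$. For $0<t<1$,
$$-\alpha'(t)=\frac1t\,\mathbb E\min\{t,(1-Z_t)^+\}=\mathbb P(Z_t+tU<1),$$
where $U$ is uniform on $(0,1)$ and independent of $Z_t$. The largest Poisson point below $t$ is uniform on $(0,t)$ and independent of $Z_t$. So $Z_t+tU$ has the law of the sum of the points above $t$ together with the next point. On every sample path this sum is nonincreasing in $t$. Hence $-\alpha'$ is nondecreasing and $\alpha$ is concave, which proves the claim.

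To finish, note that for every $a$,
$$a+\sum_{\omega\in\eta_0}\omega(a)=\int_0^a1\,dx+\int_a^HZ_{b(x)\vee\epsilon}\,dx\ge\int_0^H\min\{1,Z_{b(x)\vee\epsilon}\}\,dx.$$
Claims 2, 3 and 4 give
$$A\ge\rho\int_0^H\big(1-(b\vee\epsilon)\big)-\epsilon\sum_i\ell_i.$$
Letting $\epsilon\to0$ and using (10) completes the proof. ∎

## 5. Sequential Project Selection Problem

### 5.1 Performance Guarantee

At the bottleneck nature faces a rent-or-buy decision. It can let the project finish and concede its reward, which is like paying a rent. It can also keep the controller occupied, which concedes a flow of rewards but shuts out all projects of lower index. Against the RI policy nature does at best as well as in hindsight, while against any policy it can follow a plan. In this section $V$ and $V^{RI}$ are evaluated at the initial state.

**Proposition 4.** *In every SPS problem with nonnegative rewards that satisfies (K), $V^{RI}\ge\rho V$.*

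*Proof.* We first remove the ambiguity before the bottlenecks.

**Claim 1:** We may assume that every stage before a bottleneck has a single transition distribution.

At each such stage keep only the distribution with the smallest probability of advancing. For $m\ge0$ we have $W_n\ge0=W_n(\mathrm{QUIT},m)$. By (K), the surpluses, the indices and the RI policy are therefore unchanged. The value $V$ cannot decrease. The value $V^{RI}$ is unchanged provided that, in the modified problem,
$$V^{RI}(s)\ge V^{RI}(s_{-n},\mathrm{QUIT})\qquad\forall s,n,\tag{13}$$
because the modified value then also solves the original equation for $V^{RI}$.

To prove (13), fix $n$. Suppose that the largest violation $d$ is positive and occurs at $s$. By (3), the highest index $\lambda$ in $s$ is positive and $u=V^{RI}(s_{-n},\mathrm{QUIT})\le\lambda$. If the policy selects an arm other than $n$, it selects that arm in both states, so $d\le\delta d$. If it selects $n$, then (5) and (6) give
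$$V^{RI}(s)\ge\lambda(1-h)+h(u-d)\ge u-\delta d.$$
Again $d\le\delta d$, a contradiction.

We now associate requests with a project, omitting the subscript $n$. Let $0=k_1<\dots<k_J$ be the stages whose index is strictly below that of every earlier stage, and let $\ell_j=\lambda(k_j)$. Thus $k_J$ is the bottleneck.

For $j<J$, the run from $k_j$ involves no ambiguity and can end only at $k_{j+1}$ or QUIT. Write $\kappa_j=1-h$ and $\sigma_j=h(k_{j+1})$ for this run. By (5), its reward is $r=\kappa_j\ell_j$.

The run from $k_J$ can end only at QUIT. For this run let $c=r-\ell_J(1-h)\ge0$. By (4),
$$W(k_J,\ell_J-u)=\min\{c+(1-h)u\},\qquad0\le u\le\ell_J.$$
This function of $u$ is concave, vanishes at zero and has slopes in $[0,1]$. Its right derivative is therefore the tail probability of a random variable $Y\in[0,\ell_J]$, and
$$\min\{c+(1-h)u\}=\mathbb E\min\{u,Y\},\qquad0\le u\le\ell_J.\tag{14}$$

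Put $P_j=\sigma_1\cdots\sigma_{j-1}\kappa_j$ for $j<J$ and $P_J=\sigma_1\cdots\sigma_{J-1}$. These numbers add up to at most one. Let $\xi_1,\dots,\xi_J$ be Bernoulli variables with means
$$\pi_j=\frac{P_j}{1-P_1-\dots-P_{j-1}},$$
where $0/0=0$. The project contributes $J$ requests. For $j<J$, request $j$ has level $\ell_j$ and rent $\xi_j\ell_j$. The last request has level $\ell_J$ and rent $\xi_JY$. All the variables $\xi_j$ and $Y$, over all projects, are independent. Let $A$ and $D$ be the costs of Section 4 for this family of requests.

**Claim 2:** $V^{RI}\ge A$.

To a project at a stage $k_j$ or at QUIT, attach one random pair (level, rent) as follows. At QUIT it is $(0,0)$, and at $k_J$ it is $(\ell_J,Y)$. At $k_j$ with $j<J$, it is $(\ell_j,\ell_j)$ with probability $\kappa_j$, it is drawn as at $k_{j+1}$ with probability $\sigma_j$, and it is $(0,0)$ otherwise. Let $\Phi(s)$ be the expected cost in hindsight when these pairs are drawn independently.

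At the initial state $\Phi=A$. Indeed, the first $j$ with $\xi_j=1$ has probabilities $P_j$. Once a request $(\ell_j,\ell_j)$ is present, a capacity of at least $\ell_j$ is optimal, so the later requests of that project are irrelevant.

We prove $V^{RI}(s)\ge\Phi(s)$ by induction on the number of remaining runs. If all indices are zero, then $\Phi(s)=0$. Otherwise let the selected project $n$ be at $k_j$, and write $s'=(s_{-n},\mathrm{QUIT})$. The other pairs have levels at most $\ell_j$. Their cost in hindsight $F$ thus lies in $[0,\ell_j]$, and adding a pair $(\ell_j,y)$ changes it to $\min\{\ell_j,F+y\}$.

If $j<J$, it follows that
$$\Phi(s)=\kappa_j\ell_j+\sigma_j\Phi(s_{-n},k_{j+1})+(1-\kappa_j-\sigma_j)\Phi(s'),$$
which is the recursion (6) for $V^{RI}$. If $j=J$, then (6), the induction hypothesis and (14) give
$$V^{RI}(s)\ge\min\{r+h\,\mathbb EF\}\ge\mathbb E\min\{r+hF\}=\mathbb E\min\{\ell_J,F+Y\}=\Phi(s).$$
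Here the first two minima are over nature's strategies for the run.

**Claim 3:** $V\le D$.

Fix an admissible transition matrix for each project, and let $(h,c)$ describe the project's run from $k_J$ under that matrix. This gives a classical bandit with surpluses $\widehat W_n$ and optimal value $\widehat V\ge V$. Whittle's formula [18] states, in our normalization, that $\widehat V=\mathbb E\max_n\widehat X_n$. Here the $\widehat X_n\ge0$ are independent and satisfy $\mathbb E(\widehat X_n-m)^+=\widehat W_n(0,m)$ for $m\ge0$.

By the last sentence of Proposition 1,
$$\begin{aligned}
\widehat W(k_J,m)&=c+(1-h)(\ell_J-m),&&0\le m\le\ell_J,\\
\widehat W(k_j,m)&=\kappa_j(\ell_j-m)+\sigma_j\widehat W(k_{j+1},m),&&0\le m\le\ell_j,\ j<J.
\end{aligned}$$
For $m>\ell_j$ we have $\widehat W(k_j,m)\le\widehat W(k_j,\ell_j)$. Backward induction on $j$ now gives
$$\widehat W(0,m)\le\mathbb E(X-m)^++P_Jc\qquad\forall m\ge0,\tag{15}$$
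where $X$ equals $\ell_j$ with probability $P_j$ for $j<J$, equals $\ell_J$ with probability $P_J(1-h)$, and is zero otherwise. Since $\max\{x,m\}=m+(x-m)^+$, we can use (15) to replace each $\widehat X_n$ by the corresponding $X_n$ in turn, at an additive cost $P_Jc\le\pi_Jc$.

Assign to request $j<J$ the pair $(g_j,c_j)=(1-\pi_j,0)$, and to the last request the pair $(1-\pi_J(1-h),\pi_Jc)$. Call the pairs obtained in this way, as the matrix varies, *attainable*. For $x\ge0$ we have $\mathbb P(X\le x)=\prod_{j:\ell_j>x}g_j$. Thus, for any choice of attainable pairs for all requests,
$$V\le\sum_ic_i+\int_0^H(1-G_g).\tag{16}$$

As a function of one pair, the right side of (16) is a constant plus $c_i+(1-g_i)u$, for some $u\in[0,\ell_i]$. The minimum of $c_i+(1-g_i)u$ over attainable pairs is $\mathbb E\min\{u,Y_i\}$. This follows from (14) for a last request and is immediate for the others. By (8), a pair $(g_i,C_i(g_i))$ can therefore be replaced by an attainable pair without increasing the right side. Starting from a plan that attains $D$ and replacing one pair at a time proves the claim.

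Proposition 3 now gives $V^{RI}\ge A\ge\rho D\ge\rho V$. ∎

### 5.2 Worst-Case Instances

In the relative entropy model of [3], each ambiguity set consists of the distributions within Kullback–Leibler divergence $\beta$ of a point estimate.

**Proposition 5.** *For every $\beta>0$ and $\epsilon>0$, there is an SPS problem in the relative entropy model that has five-state projects, nonnegative rewards and property (K), and in which $V^{RI}<(\rho+\epsilon)V$.*

*Proof.* Let project $n=1,\dots,N$ be as follows.

| State | Reward | Transition |
|---|---|---|
| START | $0$ | advances |
| Screening | $3$ | advances or quits |
| Development | $1$ | stays or advances |
| END | $n/(N(1-\delta))$ | moves to QUIT |
| QUIT | $0$ | absorbing |

At screening, choose the point estimate so that the smallest admissible probability of advancing is $1/n$. For $n=1$ the estimate is one. For $n>1$ it exists by continuity, because the divergence of Bernoulli$(1/n)$ from Bernoulli$(q)$ increases from zero to infinity as $q$ goes from $1/n$ to one. At development, take an estimated advance probability $q\in(0,1-e^{-\beta}]$. Nature can then stall the project forever.

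Let $\delta$ be close to one. By (2), development has index one. Screening and END have larger indices. So does START, whose index is at least $3\delta/(1+\delta)$. Hence development is the bottleneck, (K) holds, and the RI policy screens every project before developing any.

Let nature pass project $n$ with probability $1/n$, and let $B_n$ indicate that it passes. Put $T_N=N^{-1}\sum_nnB_n$. If $T_N\ge1$, nature stalls development forever. Otherwise it uses the point estimate $q$ until all projects have finished. Consequently,
$$V^{RI}\le\mathbb E\min\{1,T_N\}+(1-\delta)(3N+N/q).\tag{17}$$

The controller can instead work through the projects one by one, in the order $1,\dots,N$. Let $u_n$ be the worst-case value of doing so from project $n$ on, with $u_{N+1}=0$. We claim that
$$u_n\ge\delta^{3(N-n+1)}\Big(1-\frac{n-1}N\Big).$$
Assume the claim for $n+1$ and write $d=\delta^{3(N-n)}$. Entering development is worth at least $\min\{1,n/N+\delta u_{n+1}\}\ge\delta d$. Failing the screening is worth at least $\delta d(1-n/N)$. Since the project passes with probability at least $1/n$,
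$$u_n\ge\delta^3d\Big[\frac1n+\Big(1-\frac1n\Big)\Big(1-\frac nN\Big)\Big]=\delta^3d\Big(1-\frac{n-1}N\Big).$$
This proves the claim, and so $V\ge u_1\ge\delta^{3N}$.

By (17), $\limsup_{\delta\to1}V^{RI}/V\le\mathbb E\min\{1,T_N\}$. For $u\ge0$, as $N\to\infty$,
$$\mathbb Ee^{-uT_N}=\prod_{n=1}^N\Big(1-\frac{1-e^{-un/N}}n\Big)\longrightarrow\exp\Big\{-\int_0^1(1-e^{-uc})\frac{dc}c\Big\}.$$
Hence $T_N$ converges in law to $Z_0$, and $\mathbb E\min\{1,T_N\}\to\rho$ by (9). ∎

The same two results give a prophet inequality. Suppose that independent rents $Y_1,\dots,Y_N\in[0,1]$ with known laws arrive in order. On seeing a rent, a decision maker either pays it or buys at price one and pays nothing further. Apply Proposition 3 with all levels equal to one. It yields a rule that buys when a rent first exceeds its own fixed threshold, with randomization at ties, and whose expected cost is at most
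$$\frac1{1-e^{-\gamma}/2}\;\mathbb E\min\Big\{1,\sum_nY_n\Big\}.$$
No online rule achieves a smaller constant. For $Y_n=nB_n/N$, the optimal online costs satisfy $u_n=\mathbb E\min\{1,Y_n+u_{n+1}\}=1-(n-1)/N$. Thus $u_1=1$, while the expected cost in hindsight tends to $\rho$.

## 6. Lagrangian Index Policy

The LI policy of [3] finds the value $m^\star$ that attains the minimum in (3) at the initial state. It fixes nature's optimal transition matrices in the single-arm problems (2) at $m^\star$, and then follows the classical Gittins policy for those matrices. A stall that does not pay for nature at $m^\star$ is therefore ignored, and this can be very costly.

**Proposition 6.** *For every $\beta>0$ and $\epsilon>0$, there is an SPS problem in the relative entropy model that has two projects, nonnegative rewards and property (K), and in which $V^{LI}<\epsilon V$.*

*Proof.* Project 1 moves from START, with reward zero, to a development stage with reward 2. There it stays or advances, and END pays $1/(1-\delta)$. Choose the point estimate as in Proposition 5, so that the admissible advance probabilities form an interval $[0,p]$ with $p>0$. Project 2 passes deterministically through $K$ stages with reward zero and then pays $M/(1-\delta)$ at END. Take $M>2/\epsilon$ and $K+1>M(2+1/p)$. For $\delta\ge1/2$ rewards are nondecreasing along both projects, so (K) holds.

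As $\delta\to1$, the expression in braces in (3) converges locally uniformly to
$$m+\min\{1,(2-m)^+\}+M.$$
The expression is always at least $m$, and the limit is minimized only at zero. Hence $m^\star\to0$. For $m<1$, the surplus at development is a convex combination of $2-m>1$, with positive weight, and the surplus at END, which is at most one. The surplus at development thus exceeds that at END, so nature's unique choice at $m^\star$ is to advance with probability $p$.

Under this matrix, $(1-\delta)$ times the Gittins index of each stage of project 1 is at least $1/(2+1/p)-o(1)$, as is seen by running the project to completion. For the initial stage of project 2 the same quantity is at most $M/(K+1)$. For $\delta$ close to one, the LI policy therefore works on project 1 until it finishes. Nature can stall it forever, so $V^{LI}\le2$. Starting with project 2 gives $V\ge\delta^KM$, and the result follows. ∎

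## 7. Conclusion

The small gaps observed in [3] do not follow from the stage structure of project selection, nor from a small ambiguity radius. Under condition (K), the worst-case loss of the RI policy is exactly $e^{-\gamma}/2$. In the extremal instances the loss comes from letting nature see the screening results before it commits. The two index policies, which are almost indistinguishable in the experiments of [3], also differ sharply in the worst case. The RI policy has a constant guarantee for every RMAB problem with nonnegative rewards, while the LI policy has none even for two projects.

Two questions remain open. We do not know whether condition (K) can be removed from Proposition 4. We also do not know the exact constant for arbitrary arms, which lies between $(3-\sqrt5)/2$ and $1-e^{-\gamma}/2$. In both cases nature can trade off outcomes at several index levels within one arm, and our representation by independent requests no longer applies.
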